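# One-Sided Markovian Coupling vs. Conductance for Lazy Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markovian coupling requires each of two copies of a chain to move with the correct probabilities given the joint history. Anil Kumar and Ramesh showed that every such coupling of the Jerrum-Sinclair chain can take exponential time on a graph where the chain mixes rapidly. We ask what happens when this requirement is placed on one copy only. The other copy must still have exactly the law of the chain, and it is generated online, without seeing the future of the first.

We show that the exponential gap disappears for every finite irreducible lazy chain. If the mixing time is $\tau$, some one-sided coupling merges the copies in expected time $O(\tau^2)$. If the chain is also reversible, $O(\tau\log(1/\pi_*))$ steps suffice, where $\pi_*$ is the least stationary probability. Both bounds are optimal in the worst case, and laziness cannot be omitted. The couplings are not claimed to be efficiently computable.

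## 1 Introduction

Coupling and conductance are two standard ways to bound the mixing time of a Markov chain. Anil Kumar and Ramesh [2] separated them on the Jerrum-Sinclair chain for perfect and near perfect matchings [13]. They gave a graph on which conductance proves polynomial mixing, while every Markovian coupling, even a history-dependent one, needs exponential time. Burdzy and Kendall [4] had earlier shown that Markovian couplings can miss the optimal exponential rate.

**The Two Constraints.** A Markovian coupling of copies $X$ and $Y$ is defined in [2] by two constraints. Given the joint history, the next move of $X$ must follow the chain, and so must the next move of $Y$. If both constraints are removed, Griffeath's maximal coupling [9] attains the mixing time. That coupling draws on the future of the trajectories, and so do the non-Markovian couplings used for colourings [10, 12]. It is therefore natural to attribute the separation to the inability of Markovian couplings to look ahead.

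**One Constraint vs. Two.** Does the separation survive if only one constraint is removed? We keep the constraint on $X$, the *leader*. Of $Y$, the *follower*, we ask only that its trajectory, viewed alone, have exactly the law of the chain. We call such a coupling *one-sided*. Equivalently, the follower watches a run of the chain which it can neither influence nor foresee. It must join that run while producing a flawless run of its own.

**Our Result.** Let $P$ be a finite irreducible chain which is *lazy*, i.e., stays put with probability at least $1/2$ at every state. Let $\tau$ be its mixing time and $\pi_*$ its least stationary probability. We construct a one-sided coupling in which the copies stay together once they meet, and meet in expected time
$$O(\tau^2)\ \text{ in general},\qquad O\big(\tau\cdot\min\{\tau,\ \log(1/\pi_*)\}\big)\ \text{ if } P \text{ is reversible}.$$
This is Theorem 1. For a lazy reversible chain with conductance $\Phi$, the time is $O(\Phi^{-2}\log^2(1/\pi_*))$, one logarithmic factor above the conductance bound on $\tau$. For the Jerrum-Sinclair chain on any $n+n$ bipartite graph with a perfect matching, it is $O(\tau n\log n)$. This is polynomial on the graph of [2].

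We also show that no part of this statement can be improved in general (Theorems 2–4). On $N$ states with uniform stationary distribution, every one-sided coupling can require:

1. $\Omega(\tau\log N)$ steps for a lazy reversible chain;
2. $\Omega(\sqrt N)$ steps for a reversible chain which is not lazy and has $\tau\le2$;
3. $\Omega(\tau^2)$ steps, and $N^{\Omega(1)}$ times more than $\tau\log N$, for a lazy non-reversible chain.

The upper bound is proved in two stages.

**Pursuing the Leader.** Once the chain has mixed, the leader's position has nearly the law of the follower's position a long geometric time later. The follower can thus behave as if the leader were standing on its own future path, and walk towards it. Averaging over the leader's position cancels this bias exactly. We bound the time to capture by a Hardy inequality whose weight is the Green function of the chain.

**Merging after Meeting.** For couplings which are not Markovian, gluing the copies when they meet can destroy the law of the follower [20]. We show that a one-sided coupling can be repaired online, losing a factor of 4 in the probability of success.

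**Earlier Work.** In optimal transport, one-sided and Markovian couplings are called *causal* and *bicausal* respectively [14, 18]. To our knowledge, the causal coupling time has not previously been compared with the mixing time.

Our pursuit step is the intertwining construction of Diaconis and Fill [7] (see also [19, 6]), applied to a chain and itself with the resolvent as the link. The cancellation of the bias is akin to Burke's theorem [5]. Following another copy with a delay is the idea behind shift-coupling [1]. It also appears in an example of Hirscher and Martinsson [11], who prove that, for any coupling, meeting by time $t$ with probability $p$ forces the time-$t$ distributions to overlap by at least $p/2$. Our repair lemma is an online counterpart of that result. It fills in missing probability using only the follower's history, as the causal couplings in [3] do. Our Hardy inequality combines the ground state method [8] with the logarithmic mean as used by Maas [17].

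**Road-map.** Section 2 fixes definitions. Section 3 analyses the pursuit, and Section 4 proves the repair lemma. Section 5 combines the two. Section 6 contains the lower bounds.

## 2 Preliminaries

Let $P$ be an irreducible aperiodic transition matrix on a finite set $S$, with $|S|\ge2$ and stationary distribution $\pi$. Put $\pi_*=\min_x\pi(x)\le1/2$.

**Notation for Markov Chains.** With $\|\cdot\|$ denoting total variation distance, let
$$d(t)=\max_x\|P^t(x,\cdot)-\pi\|,\qquad \bar d(t)=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|.$$
Let $\tau=\min\{t:d(t)\le1/4\}$, so $\tau\geq 1$. We use the standard facts [15] that $d\le\bar d\le 2d$, that $\bar d$ is submultiplicative, and that $d(t)\le2^{-\lfloor t/\tau\rfloor}$.

For a path $w=(w_0,\dots,w_t)$, write $P[w]=\prod_{i<t}P(w_i,w_{i+1})$. We write $Y_{0..t}$ for $(Y_0,\dots,Y_t)$, and $\mu(f)$ for $\sum_x\mu(x)f(x)$.

### 2.1 One-Sided Couplings

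A *coupling* is a process $(X_t,Y_t)$ in which each coordinate, viewed alone, is a Markov chain with matrix $P$. Let $\mathcal F_t$ be the joint history up to time $t$, and consider the conditions
$$\Pr[X_{t+1}=x\mid\mathcal F_t]=P(X_t,x),\tag{M1}$$
$$\Pr[Y_{t+1}=y\mid\mathcal F_t]=P(Y_t,y).\tag{M2}$$
The Time-Variant Markovian couplings of [2] satisfy both. A coupling is *one-sided* if it satisfies (M1). It can then be run by first drawing $X_{t+1}$ from $P(X_t,\cdot)$, and next drawing $Y_{t+1}$ from a distribution determined by $\mathcal F_t$ and $X_{t+1}$.

Let $\sigma=\min\{t:X_t=Y_t\}$. The *coupling time* $t_\epsilon$ is the least $t$ with $\Pr[\sigma>t]\le\epsilon$. A coupling is *sticky* if $X_t=Y_t$ for all $t\ge\sigma$. Our upper bounds use sticky couplings, and our lower bounds do not assume stickiness.

### 2.2 The Jerrum-Sinclair Chain

Let $G$ be an $n+n$ bipartite graph with a perfect matching, $n\ge2$. The states are the matchings with $n$ or $n-1$ edges. A step is idle with probability $1/2$. Otherwise a uniformly random edge is deleted from a perfect matching, or added to or swapped into a near perfect matching, when this is possible.

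The chain is symmetric, lazy and irreducible, and has at most $(n+1)!$ states. Its mixing time is polynomial in $n$ and in the ratio of near perfect to perfect matchings [13].

## 3 The Pursuit Chain

In Sections 3–5, $P$ is lazy. Set
$$T=8\tau,\qquad \alpha=\frac{T}{T+1},\qquad K=(1-\alpha)\sum_{k\ge0}\alpha^kP^k.$$
The matrix $K$ is stochastic with positive entries, and
$$KP=PK,\qquad K=(1-\alpha)I+\alpha KP.\tag{1}$$
For every $y$ we also have
$$\|K(y,\cdot)-\pi\|\le(1-\alpha)\sum_{k\ge0}d(k)\le\frac{2\tau}{T+1}\le\frac14.\tag{2}$$

**The Pursuit Step.** From $(x,y)$, the leader first moves to $x'$ with probability $P(x,x')$. The follower then moves to $y'$ with probability
$$\frac{P(y,y')K(y',x')}{(PK)(y,x')}.$$
This defines the *pursuit chain* $(X_t,Z_t)$ on $S\times S$. It satisfies (M1).

**Lemma 1** *Suppose the step from time $t$ to time $t+1$ is a pursuit step. Let $w$ be a path ending at $y$, and suppose that $\Pr[Z_{0..t}=w,\,X_t=x]\le aK(y,x)$ for all $x$. Then for all $x',y'$,*
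$$\Pr[Z_{0..t+1}=wy',\,X_{t+1}=x']\le aP(y,y')K(y',x').$$
*If the hypothesis holds with equality, so does the conclusion.*

**Proof:** After the leader moves, the probability of the pair $(w,x')$ is at most $a(KP)(y,x')$. Multiply by the probability of the follower's move and use $KP=PK$. ∎

In particular, $\nu(x,y)=\pi(y)K(y,x)$ is stationary for the pursuit chain. Started from $\nu$, both coordinates are stationary copies of $P$.

### 3.1 A Hardy Inequality

Define
$$H=\begin{cases}\min\{9T^2,\ 2T\ln(1/\pi_*)\}&\text{if $P$ is reversible},\\ 9T^2&\text{otherwise}.\end{cases}$$
In both cases $H\ge T\ge8$. Fix $y\in S$, put $\mu=K(y,\cdot)$, and let
$$\mathcal E(f)=\sum_{x,x'}\mu(x)P(x,x')\big(f(x)-f(x')\big)^2.$$
By (1),
$$\mu(x)=\alpha(\mu P)(x)\quad\text{for }x\ne y,\qquad \mu(y)\ge\frac1{T+1}.\tag{3}$$

**Lemma 2** *If $h:S\to\mathbb R$ and $h(y)=0$, then $\mu(h^2)\le H\,\mathcal E(h)$.*

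**Proof:** By (3), $(\mu P)(h^2)=\mu(h^2)/\alpha$. The triangle inequality in $L^2$ of the measure $\mu(x)P(x,x')$ gives
$$\alpha^{-1/2}\sqrt{\mu(h^2)}\le\sqrt{\mu(h^2)}+\sqrt{\mathcal E(h)}.$$
Since $\alpha^{-1/2}\ge1+\frac1{3T}$, we obtain $\mu(h^2)\le9T^2\mathcal E(h)$.

Now let $P$ be reversible. Put $g=\mu/\pi$ and $u(x)=\ln(g(y)/g(x))$. Reversibility and (3) give
$$g(x)=\alpha(Pg)(x)\quad\text{for }x\ne y.\tag{4}$$
Hence $g$ attains its maximum only at $y$, and $u>0$ away from $y$.

We first bound $u$ from above. For any states $a,b$, reversibility and Cauchy-Schwarz give
$$\frac{P^{2\tau}(a,b)}{\pi(b)}=\sum_z\frac{P^\tau(a,z)P^\tau(b,z)}{\pi(z)}\ge\Big(\sum_z\min\{P^\tau(a,z),P^\tau(b,z)\}\Big)^2\ge\frac14.$$
So $P^k(y,x)\ge\pi(x)/4$ for all $k\ge2\tau$, and $g\ge\alpha^{2\tau}/4\ge3/16$. As $g(y)\le1/\pi_*$ and $\pi_*\le1/2$,
$$u\le\ln\frac{16}{3\pi_*}\le4\ln\frac1{\pi_*}.\tag{5}$$

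Next, consider the logarithmic mean $\Theta(a,b)=(a-b)/(\ln a-\ln b)$, with $\Theta(a,a)=a$. It satisfies $\Theta(a,b)\le(a+b)/2$. The weights
$$\gamma(x,x')=\pi(x)P(x,x')\,\Theta(g(x),g(x'))$$
are symmetric, and therefore
$$\sum_{x,x'}\gamma(x,x')(h(x)-h(x'))^2\le\mathcal E(h).\tag{6}$$
These weights are chosen so that, by (4), for $x\ne y$,
$$\sum_{x'}\gamma(x,x')(u(x)-u(x'))=\pi(x)\big((Pg)(x)-g(x)\big)=\frac{\mu(x)}T.\tag{7}$$

Let $\varphi=h^2/u$ away from $y$, and let $\varphi(y)=0$. For all $x,x'$,
$$(u(x)-u(x'))(\varphi(x)-\varphi(x'))\le(h(x)-h(x'))^2.$$
Indeed, this is an equality if $x$ or $x'$ is $y$. Otherwise it is the inequality
$$2h(x)h(x')\le \frac{u(x')}{u(x)}h(x)^2+\frac{u(x)}{u(x')}h(x')^2.$$
Multiply (7) by $\varphi(x)$, sum over $x$, and use the symmetry of $\gamma$ together with (6):
$$\frac{\mu(\varphi)}T=\frac12\sum_{x,x'}\gamma(x,x')(u(x)-u(x'))(\varphi(x)-\varphi(x'))\le\frac{\mathcal E(h)}2.$$
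By (5), $\mu(h^2)\le4\ln(1/\pi_*)\,\mu(\varphi)\le2T\ln(1/\pi_*)\,\mathcal E(h)$. ∎

### 3.2 Bounding the Time to Capture

**Lemma 3** *Started from $\nu$, the pursuit chain satisfies*
$$\Pr[X_s\ne Z_s\text{ for all }0\le s<t]\le e^{-t/(18H)}.$$

**Proof:** The leader's move takes $\nu$ to $\nu'(x,y)=\pi(y)(KP)(y,x)$, and the follower's move takes $\nu'$ back to $\nu$. For functions $f$ on $S\times S$, define
$$(Af)(x,y)=\mathbf 1_{x\ne y}\sum_{x'}P(x,x')f(x',y),$$
$$(Bf)(x,y)=\sum_{y'}\frac{P(y,y')K(y',x)}{(PK)(y,x)}f(x,y').$$
The probability to be bounded is $\nu((AB)^t1)$, which is at most $\|(AB)^t1\|_{L^2(\nu)}$. By Jensen's inequality, $\|Bf\|_{L^2(\nu')}\le\|f\|_{L^2(\nu)}$. So it is enough to prove
$$\|Af\|^2_{L^2(\nu)}\le\Big(1-\frac1{9H}\Big)\|f\|^2_{L^2(\nu')}.$$

We prove this for each value of $y$ separately. Fix $y$, let $\mu=K(y,\cdot)$, and write $f$ for $f(\cdot,y)$. The claim is that $(\mu P)(f^2)\le9HD$, where
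$$D=(\mu P)(f^2)-\sum_{x\ne y}\mu(x)(Pf)(x)^2=\sum_{x\ne y}\mu(x)V(x)+\mu(y)(Pf^2)(y)$$
and $V=P(f^2)-(Pf)^2$.

Laziness gives two lower bounds on $D$. First,
$$V(x)=\frac12\sum_{a,b}P(x,a)P(x,b)(f(a)-f(b))^2\ge\frac12\sum_bP(x,b)(f(x)-f(b))^2,$$
so $D\ge\mu(V)\ge\mathcal E(f)/2$. Second, by (3),
$$D\ge\mu(y)P(y,y)f(y)^2\ge\frac{f(y)^2}{2(T+1)}.$$
Let $h=f-f(y)$, so that $\mathcal E(h)=\mathcal E(f)$. By (3) and Lemma 2,
$$(\mu P)(f^2)\le2f(y)^2+\frac2\alpha\mu(h^2)\le\Big(4(T+1)+\frac{4H}\alpha\Big)D\le9HD.$$
The last step uses $8\le T\le H$. ∎

## 4 From Meeting to Merging

The pursuit chain has two defects. It needs a special initial distribution, and its copies separate again after they meet. The lemma of this section lets us remove both.

**Trials.** A *trial* of length $L$ from $(x_0,y_0)$ is a process $(X_t,Z_t)_{t\le L}$ on $S\times(S\cup\{\dagger\})$, started at $(x_0,y_0)$, with the following properties.

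1. The symbol $\dagger$ is absorbing for $Z$.
2. Given the history of the trial up to time $t$, the law of $X_{t+1}$ is $P(X_t,\cdot)$.
3. $\Pr[Z_{0..t}=w]\le P[w]$ for every path $w$ in $S$ which starts at $y_0$.

The trial *succeeds* if $X_t=Z_t$ for some $t\le L$.

**Lemma 4** *Let $x_0\ne y_0$. If a trial of length $L$ from $(x_0,y_0)$ succeeds with probability $p$, then some sticky one-sided coupling from $(x_0,y_0)$ has $\Pr[\sigma\le L]\ge p/4$.*

**Proof:** Run the trial and toss an independent fair coin. The follower $Y$ has three modes: *chasing*, *free* and *merged*. It starts at $y_0$, and is chasing if the coin shows heads and free otherwise.

Suppose $Y$ has been defined up to time $t<L$, and $\Pr[Y_{0..t}=w]=P[w]$ for all paths $w$ from $y_0$. For such a path $w$ and for $y\in S$, put
$$m(w)=\Pr[Y_{0..t}=w,\ \text{merged at time }t],$$
$$c(w,y)=\Pr[Y_{0..t}=w,\ \text{chasing at time }t,\ Z_{t+1}=y],$$
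$$r(w,y)=\big(P[w]-m(w)\big)P(w_t,y)-c(w,y).$$
Call $w$ *saturated* if $m(w)>P[w]/2$. When $Y_{0..t}=w$, apply the first of the following rules that fits, using fresh randomness.

1. If $Y$ is merged, set $Y_{t+1}=X_{t+1}$.
2. If $w$ is saturated, draw $Y_{t+1}$ from $P(w_t,\cdot)$. The mode becomes free.
3. If $Y$ is chasing and $Z_{t+1}\ne\dagger$, set $Y_{t+1}=Z_{t+1}$. The mode remains chasing.
4. Otherwise, draw $Y_{t+1}$ with probability proportional to $r(w,\cdot)$. The mode becomes free.

If now $Y_{t+1}=X_{t+1}$, the mode becomes merged. After time $L$, let the copies move together if they have merged, and independently otherwise.

*The coupling is valid.* The coin and the fresh randomness are independent of the trial, and $Y_{0..t}$ uses the trial only up to time $t$. Hence (M1) holds, even conditionally on the modes. Stickiness is built in.

A chasing follower has seen heads and has copied $Z$ throughout. Property 3 of a trial therefore gives
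$$c(w,y)\le\tfrac12P[w]P(w_t,y).$$
So $r(w,\cdot)\ge0$ whenever $w$ is unsaturated. Moreover, $\sum_yr(w,y)$ is exactly the probability that $Y_{0..t}=w$ and Rule 4 is applied. Thus, for unsaturated $w$,
$$\Pr[Y_{0..t+1}=wy]=m(w)P(w_t,y)+c(w,y)+r(w,y)=P[wy].$$
For saturated $w$, Rules 1 and 2 both move according to $P$, which gives the same conclusion. By induction, $Y$ has exactly the law of the chain.

*The copies merge.* Let $M$ be the event that $Y$ is merged at time $L$. Let $F$ be the event that $Y_{0..t}$ is saturated for some $t<L$. Summing over saturated paths $w$ which have no saturated proper prefix,
$$\Pr[F\cap M]\ge\sum_wm(w)\ge\frac12\sum_wP[w]=\frac12\Pr[F].$$
Hence $\Pr[F\setminus M]\le\Pr[M]$.

If the coin shows heads, the trial succeeds, and $F$ does not occur, then $Y$ copies $Z$ until it merges, so $M$ occurs. It follows that
$$p/2\le\Pr[M\cup F]\le2\Pr[M].\qquad∎$$

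## 5 Bounding Coupling Time

Let $L=\tau+\lceil38H\rceil$, so $L=O(H)$.

**Lemma 5** *From every pair $(x_0,y_0)$ there is a trial of length $L$ which succeeds with probability at least $1/4$.*

**Proof:** Run $X$ and $Z$ as independent copies of $P$ for $\tau$ steps. If they arrive at $(x,y)$, keep $Z_\tau=y$ with probability
$$\min\{1,\ K(y,x)/P^\tau(x_0,x)\},$$
and otherwise set $Z_\tau=\dagger$. From then on, make pursuit steps if $Z\ne\dagger$, and move only $X$ if $Z=\dagger$.

Properties 1 and 2 of a trial are clear, and so is Property 3 before time $\tau$. At time $t=\tau$ we have
$$\Pr[Z_{0..t}=w,\,X_t=x]\le P[w]K(w_t,x).$$
By Lemma 1 this inequality persists for all later $t$. Summing over $x$ gives Property 3.

Consider the measure
$$\lambda(x,y)=\min\{P^\tau(y_0,y),\pi(y)\}\cdot\min\{P^\tau(x_0,x),K(y,x)\}.$$
It lies below $\nu$, and also below the law of $(X_\tau,Z_\tau)$ restricted to $S\times S$. By (2), $\|P^\tau(x_0,\cdot)-K(y,\cdot)\|\le1/2$ for every $y$. So $\lambda$ has total mass at least $\frac34\cdot\frac12=\frac38$.

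Since $\lambda\le\nu$, Lemma 3 shows that at most $e^{-38/18}<1/8$ of this mass avoids the diagonal until time $L$. ∎

**Theorem 1** *Let $P$ be a finite irreducible lazy chain. Put $\Lambda=\tau\min\{\tau,\ln(1/\pi_*)\}$ if $P$ is reversible, and $\Lambda=\tau^2$ otherwise. For every distribution of $(X_0,Y_0)$ there is a sticky one-sided coupling with*
$$\mathbb E\,\sigma=O(\Lambda),\qquad t_\epsilon=O(\Lambda\ln(1/\epsilon))\quad\text{for }0<\epsilon\le1/2.$$
*The implied constants are absolute.*

**Proof:** Divide time into rounds of length $L$. If the copies agree at the start of a round, move them together. If not, use the coupling given by Lemmas 4 and 5 from the current pair, with fresh randomness.

Conditionally on everything before a round, each coordinate performs $L$ steps of $P$ during that round, and (M1) holds at each step. So the concatenation is a sticky one-sided coupling. Each round merges the copies with conditional probability at least $1/16$. Hence $\Pr[\sigma>jL]\le(15/16)^j$, and $L=O(\Lambda)$. ∎

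**Corollary 1** *A finite irreducible lazy reversible chain with conductance $\Phi$ has a sticky one-sided coupling, from any start, with $\mathbb E\,\sigma=O(\Phi^{-2}\ln^2(1/\pi_*))$.*

*For the Jerrum-Sinclair chain on an $n+n$ bipartite graph with a perfect matching, $\mathbb E\,\sigma=O(\tau n\log n)$. This is polynomial whenever the ratio of near perfect to perfect matchings is polynomial.*

**Proof:** For the first statement, use the bound $\tau=O(\Phi^{-2}\ln(1/\pi_*))$ of Sinclair and Jerrum [21]. For the second, use the facts in Section 2.2. ∎

The graph of [2] has such a ratio. On that graph, therefore, (M1) and (M2) together force exponential time, while either one alone allows polynomial time.

## 6 Lower Bounds

All chains in this section have uniform stationary distribution. The bounds hold for every one-sided coupling whose initial distribution is a product measure with one factor equal to $\pi$. This is the starting condition used in [2].

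### 6.1 The Logarithmic Factor

We use the graphs of Lubotzky, Phillips and Sarnak [16]. For infinitely many $N$ they give a 6-regular graph on $N$ vertices with girth at least $\frac23\log_5N$, whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt5$.

**Theorem 2** *On such a graph, let $P$ move to a uniformly random neighbour with probability $\beta\in(0,1/2]$, and stay put otherwise. For large $N$, we have $\tau=\Theta(\beta^{-1}\log N)$, and every one-sided coupling has*
$$t_{1/4}=\Omega(\beta^{-1}\log^2N)=\Omega(\tau\log N).$$
*The constants do not depend on $\beta$.*

**Proof:** The spectral gap is at least $\beta/4$, which gives the upper bound on $\tau$. The lower bound on $\tau$ holds because, with probability at least $1/2$, the walk makes at most $2\beta t$ moves in $t$ steps.

Let $r$ be a quarter of the girth, rounded down, and let $a=r/12$. We lift walks to the universal cover, which is the 6-regular tree, and write $\delta$ for distance in the tree.

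*Each walk has nearly constant speed.* Give the tree a height function in which each vertex has one lower neighbour and five higher ones. The height $b_k$ of a lifted walk, with $b_0=0$, has independent increments of mean $v=2\beta/3$ and variance at most $\beta$. By Kolmogorov's inequality, $|b_k-vk|\le a$ for all $k\le t$, except with probability $\beta t/a^2$.

The distance between the positions at times $k\le k'$ is at least $b_{k'}-b_k$. It is at most $b_k+b_{k'}-2\min_{k\le j\le k'}b_j$. Hence it lies in
$$[\,v(k'-k)-2a,\ v(k'-k)+4a\,].\tag{8}$$
This distance does not depend on the choice of lift. The argument uses only the law of a single walk, so (8) holds for both $X$ and $Y$ at all times up to $t$, except with probability $288\beta t/r^2$.

*A meeting forces the leader to approach the follower.* Call $s\ge1$ an *entrance* if the graph distance between the copies exceeds $r$ at time $s-1$ and is at most $r$ at time $s$. Suppose that the initial distance exceeds $r$, that $\sigma\le t$, and that (8) holds for both walks. Let $s$ be the last entrance before $\sigma$.

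Lift the walks from time $s$ to walks $\tilde X,\tilde Y$, choosing $\delta(\tilde X_s,\tilde Y_s)$ equal to the graph distance, which is $r-1$ or $r$. The graph distance stays at most $r$ until time $\sigma$, and $r+2$ is less than half the girth. By induction, the tree distance equals the graph distance throughout this period. So $\tilde X_\sigma=\tilde Y_\sigma$.

The geodesic from $\tilde X_s$ to $\tilde X_\sigma$ follows the geodesic from $\tilde X_s$ to $\tilde Y_s$ for a length of
$$\tfrac12\big(\delta(\tilde X_s,\tilde Y_s)+\delta(\tilde X_s,\tilde X_\sigma)-\delta(\tilde Y_s,\tilde Y_\sigma)\big)\ge\tfrac12(r-1-6a).$$
For large $N$ this is at least $\rho=\lceil r/5\rceil$. So $\tilde X$ visits the vertex $\rho$ steps along the geodesic from $\tilde X_s$ to $\tilde Y_s$.

*This approach is unlikely.* At any entrance $s$, that vertex is determined by $\mathcal F_s$. By (M1), given $\mathcal F_s$, the lifted leader is a random walk on the tree. It ever visits a specified vertex at distance $\rho$ with probability $5^{-\rho}$. Every entrance requires a move by one of the copies, so the expected number of entrances up to time $t$ is at most $2\beta t$.

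Finally, a ball of radius $r$ contains an $o(1)$ fraction of the vertices, by the girth condition. Altogether,
$$\Pr[\sigma\le t]\le o(1)+288\beta t/r^2+2\beta t\,5^{-\rho}.$$
For large $N$ this is at most $1/2$ whenever $t\le r^2/(1200\beta)$. Since $r=\Omega(\log N)$, the theorem follows. ∎

For $\beta=1/2$ the conductance is $\Omega(1)$. So the first bound of Corollary 1 is also attained.

### 6.2 Chains which are not Lazy

Let $\mathbb F$ be a field with $q\ge4$ elements. Call $(u,v)$ and $(u',v')$ in $\mathbb F^2$ *adjacent* if $v+v'=uu'$, allowing loops. Each vertex has one neighbour for each value of $u'$. Two vertices with different first coordinates have exactly one common neighbour, and two distinct vertices with the same first coordinate have none. Let $W$ be the simple random walk on this graph.

**Theorem 3** *The chain $W$ is symmetric, has $N=q^2$ states, and has $\tau\le2$. Every one-sided coupling of $W$ has $t_{1/4}=\Omega(\sqrt N)$.*

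**Proof:** We have $W^2(x,x')=1/q^2$ whenever the first coordinates of $x$ and $x'$ differ. Hence $d(2)\le1/q$.

If $X_s\ne Y_s$, a meeting at time $s+1$ requires the leader to move to their common neighbour. By (M1), this has conditional probability at most $1/q$. So $\Pr[\sigma\le t]\le q^{-2}+t/q$. ∎

### 6.3 Chains which are not Reversible

We make $W$ lazy by replacing its vertices with directed paths of varying lengths. Let $p$ be a large prime, let $q=p^2$, and fix $\theta\in\mathbb F\setminus\mathbb F_p$. Write each $u\in\mathbb F$ as $\xi+\eta\theta$, with $\xi,\eta\in\{0,\dots,p-1\}$. Give the vertex $x=(u,v)$ the length $\ell(x)=p+\xi$.

The states are the pairs $(x,j)$ with $1\le j\le\ell(x)$. Let $Q$ move from $(x,j)$ to $(x,j+1)$ if $j<\ell(x)$. From $(x,\ell(x))$, let $Q$ *jump* to $(x',1)$, where $x'$ is a uniformly random neighbour of $x$. Put $P=(I+Q)/2$. This chain is lazy, irreducible and doubly stochastic, and has $N=\Theta(p^5)$ states.

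**Lemma 6** *The mixing time of $P$ is $O(p)$.*

**Proof:** Consider a run of $Q$ which starts at the vertex $x_0$ and then visits $x_i=(u_i,v_i)$, $i\ge1$. The elements $u_i=\xi_i+\eta_i\theta$, $i\ge1$, are independent and uniform. The jump times satisfy $1\le J_1\le2p-1$ and $J_{i+1}=J_i+p+\xi_i$. At time $10p$ the run is at some $x_k$ with $5\le k\le10$. Both $k$ and the position along the path of $x_k$ are determined by the starting state and the $\xi_i$.

Condition on all the $\xi_i$, and suppose that $\xi_i\ne\xi_{i+2}$ for $1\le i\le6$. We claim that $(\eta_k,v_k)$ is then within $1/p$ of uniform. The adjacency relation gives
$$v_k=u_{k-1}a+u_{k-3}b+v_{k-4},\qquad a=u_k-u_{k-2},\quad b=u_{k-2}-u_{k-4}.$$
Fix every $\eta_i$ other than $\eta_k,\eta_{k-1},\eta_{k-3}$. Since $\xi_{k-2}\ne\xi_{k-4}$, we have $b\notin\mathbb F_p\theta$. So $a$ and $b$ are linearly independent over $\mathbb F_p$ for all but one value of $\eta_k$. For those values, $(\eta_{k-1},\eta_{k-3})\mapsto v_k$ is a bijection onto $\mathbb F$. This proves the claim.

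Now take two starting states, with first jump times $J_1$ and $J_1'$. Write $J_1-J_1'=e_1+\dots+e_4$, with integers $|e_i|\le(p-1)/2$. Couple the runs by setting $\xi_i'=\xi_i+e_i \bmod p$ for $i\le4$, and $\xi_i'=\xi_i$ for $i\ge5$.

With probability at least $1/16$, none of the four sums wraps around, and then $J_5=J_5'$. In that case the runs have the same $k$, the same $\xi_k$ and the same position at time $10p$. The hypothesis of the claim fails for one of the runs with probability at most $12/p$.

The two laws at time $10p$ therefore overlap by at least $(1/16-12/p)(1-2/p)$, which is at least $1/20$ for large $p$. By submultiplicativity of $\bar d$, the chain $Q$ is within any fixed distance of stationarity after $O(p)$ steps. In $t$ steps, $P$ makes a Binomial$(t,1/2)$ number of $Q$-moves, and the lemma follows. ∎

**Theorem 4** *For large $p$, every one-sided coupling of this chain has $t_{1/4}=\Omega(p^2)$. Thus $t_{1/4}=\Omega(\tau^2)$, whereas $\tau\log N=O(p\log p)$.*

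**Proof:** Apply Kolmogorov's inequality to each copy separately. Except with probability $8t/p^2$, each copy has made a number of moves strictly within $p/4$ of $s/2$ by every time $s\le t$. On this event, which we call $E$, the copies' move counts differ by less than $p$ on every subinterval of $[0,t]$.

Call a jump of $X$ from vertex $x$ to vertex $z$, made at time $s+1$, *lucky* if the vertex $y$ of the follower at time $s$ satisfies one of two conditions: either $z=y$, or $y\ne x$ and $z$ is a common neighbour of $x$ and $y$.

We claim that if $E$ holds and $\sigma\le t$, then either the initial vertices are equal or adjacent, or there is a lucky jump by time $t$. List the vertices visited by each copy up to time $\sigma$. Let $z$ be the first vertex of the longest common suffix of the two lists.

First, suppose that both copies entered this suffix by a jump. These jumps came from distinct vertices $x$ and $y$. Let the leader's jump occur at time $s+1$. The number of moves from $(x,\ell(x))$ along the suffix to the meeting state equals the number from $(y,\ell(y))$. By $E$, at time $s$ the follower is fewer than $p$ moves before or after $(y,\ell(y))$ on its own path. All lengths are at least $p$, so its vertex is then $y$ or $z$. The leader's jump is therefore lucky.

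Second, suppose that the suffix is the whole list of one copy, which thus starts at $z$. If the other list has two or more additional vertices, then the other copy makes at least $p$ more moves by time $\sigma$, contradicting $E$. So the other copy starts at $z$ or at a neighbour of $z$. This proves the claim.

The initial vertices are equal or adjacent with probability at most $2(q+1)/q^2\le4/p^2$. By (M1), each jump is lucky with conditional probability at most $2/q$, and there are at most $t/p+1$ jumps by time $t$. Hence
$$\Pr[\sigma\le t]\le\frac{8t}{p^2}+\frac4{p^2}+\frac2{p^2}\Big(\frac tp+1\Big)\le\frac{9t+6}{p^2}.$$
For large $p$ this is at most $1/2$ whenever $t\le p^2/20$. ∎

## 7 Conclusions

The exponential lower bound of Anil Kumar and Ramesh needs both of its marginal constraints. For lazy reversible chains, a follower which never sees the leader's future can merge with it within a factor $O(\log(1/\pi_*))$ of the mixing time, and this factor is optimal in the worst case. What the follower gives up is unpredictability: its moves have the correct law given its own past, but can be biased given the joint past.

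Our follower uses the resolvent of the chain and probabilities of whole paths, and the analysis takes $\tau$ as given. We therefore obtain neither an efficient simulation nor a new mixing bound. We do not know whether a polynomial-time follower exists for the Jerrum-Sinclair chain. Nor do we know whether the factor $n\log n$ in Corollary 1 is needed for that chain, since our lower bounds use other chains.
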